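\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Rates of Convergence in Probability for Distributed Averaging With Markovian Graphs and Gaussian Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the stochastic approximation type distributed averaging algorithm converges in probability. The network graphs form a finite irreducible Markov chain with nonnegative balanced conditional digraphs and a strongly connected mean graph. The link noises are independent and Gaussian, with nondegenerate Lipschitz intensities that are either all bounded or all asymptotically linear in the relative states. The gain is of order $k^{-\gamma}$ with $1/2<\gamma<1$, and $\gamma=1$ is allowed for asymptotically linear intensities. We find, up to a factor $1+o(1)$, the logarithm of the probability that the consensus error exceeds a fixed threshold. It is determined by the cheaper of two events, a late fluctuation and an early excursion. For asymptotically linear intensities and $\gamma>1/\sqrt2$ the excursion prevails, and the rate does not depend on the threshold. For additive noises and nonnegative balanced graphs, the slope of the rate at large thresholds is given by a noise-weighted min-cut formula. We also obtain the exact rate of convergence to the consensus value and, for asymptotically linear intensities, the exact logarithmic tail of the steady-state error.
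\end{abstract}

\section{Introduction}

Agents that average their data over an unreliable network have to cope with random links and noisy measurements at the same time. Convergence theorems guarantee that they eventually agree. A designer also needs the probability that they still disagree after $k$ steps, and needs to know which features of the network determine it.

For additive measurement noises, Huang and Manton \cite{HM} proved consensus with decreasing gains. Kar and Moura \cite{KM} and Huang \emph{et al.} \cite{HDNM} allowed random and Markovian link failures. Rajagopal and Wainwright \cite{RW} proved asymptotic normality, and Chen \emph{et al.} \cite{CWCY} found the fastest mean square rates under balanced switching graphs. Noises whose intensities grow with the relative states were studied by Li \emph{et al.} \cite{LWZ}. These results describe the typical size of the error.

For noise-free averaging, the probability of disagreement is also known. Bajovi\'c \emph{et al.} \cite{BXMS} considered independent identically distributed (i.i.d.) symmetric stochastic matrices whose positive entries are bounded away from zero. They showed that the probability decays exponentially and computed the exact rate by a generalized min-cut.

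Li and Wang \cite{LW} brought dependent random graphs, signed weights, and additive and multiplicative noises into one model. They proved mean square and almost sure average consensus for conditionally balanced and uniformly conditionally jointly connected graph flows, and bounded the variance of the consensus value. They closed by asking for exact stochastic convergence rates, observing that vanishing gains put the algorithm outside the scope of results such as \cite{BXMS}.

The general theory of stochastic approximation supplies part of what is needed. Large deviations over bounded intervals of the algorithm's time scale are treated in \cite{DK,HLNW}, in the tradition of \cite{FW}. These estimates do not control the state at the beginning of the interval. Multiplicative noises can make that state very large and produce heavy tails, as shown by Durmus \emph{et al.} \cite{DMN} and Chen \emph{et al.} \cite{CMZ}; see also \cite{AMZ}. Armacki \emph{et al.} \cite{ABJKS} studied fixed-threshold failure probabilities of stochastic gradient methods, with bounds that match up to logarithmic factors. To our knowledge, none of these works gives the exact rate for the model of \cite{LW}.

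In this paper we answer the question of \cite{LW} for convergence in probability, the mode considered in \cite{BXMS}. Exact constants require specified laws, so our setting is narrower than that of \cite{LW}. We take finite Markovian graph flows, independent Gaussian noises and gains $c(k)=c_0(k+1)^{-\gamma}$, as detailed in \textbf{(A1)}--\textbf{(A4)} below. The contributions are the following.

I. For the consensus error $\delta(k)$ we prove that
\[
-\log\PP(\|\delta(k)\|>\eps)\sim\min\Big\{\frac{K(\eps)}{c(k)},\ \Theta\Big(\lambda\sum_{l<k}c(l)\Big)^{1+2\gamma}\Big\},
\]
where $\lambda$ is the spectral gap of the mean graph. The constant $K(\eps)$ is a quasi-potential of the classical type. The second term is present when additive and multiplicative noises coexist, and its constant $\Theta$ comes from a deterministic growth problem on the network. This term determines the rate for every $\gamma>1/\sqrt2$. For the gain $c_0/(k+1)$ it is only of order $\log^3k$.

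II. For additive noises and nonnegative balanced graphs, we show that $K(\eps)/\eps$ tends, as $\eps\to\infty$, to a min-cut in which cuts are weighted by the noise generated inside their parts. This is the counterpart of the formula of \cite{BXMS} for noisy links and vanishing gains. The critical cut need not be the minimum cut of the noise-free theory.

III. We obtain the exact rate at which the states approach the random consensus value $x^*$. When both noises are present, we also show that the steady-state error exceeds a large number $y$ with probability $\exp(-(\Theta+o(1))(\log y)^{1+2\gamma})$.

Section II sets up the model. Section III proves the rate formulas. Section IV derives the min-cut formula and works out two examples, and Section V concludes. Auxiliary lemmas are in the Appendix.

Notation and symbols:\\
$\one$, $e_i$: the all-ones vector and the $i$th coordinate vector of $\mathbb R^N$;\\
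$H$, $P$: the subspace $\one^\perp$ and the orthogonal projection onto it;\\
$\|\cdot\|$: the Euclidean norm and the induced matrix norm;\\
$|Y|_p$: $(E\|Y\|^p)^{1/p}$;\\
$\spr(\cdot)$: the spectral radius;\\
$u_k\sim v_k$: $u_k/v_k\to1$;\\
$C$: a positive constant that may change from line to line. It may depend on the model and on fixed auxiliary parameters, but not on the time or on the moment order $p$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

We identify a weighted digraph on $N\ge2$ nodes with a real matrix $A=[a_{ij}]$ with zero diagonal. Agent $i$ measures agent $j$ when $a_{ij}\ne0$. The Laplacian is $L_A=\diag(A\one)-A$, and $A$ is balanced if $\one^TL_A=0$. For nonnegative balanced $A$,
\begin{equation}\label{quad}
x^TL_Ax=\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2 .
\end{equation}
In that case each of $L_Ax=0$, $x^TL_A=0$ and $x^TL_Ax=0$ holds exactly when no link joins two different level sets of $x$.

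\subsection{Problem Formulation}

Let $A(k)=[a_{ij}(k)]$ be the graph at time $k$. The algorithm of \cite{LW} is
\begin{equation}\label{alg}
x_i(k+1)=x_i(k)+c(k)\sum_{j\ne i}a_{ij}(k)\big[x_j(k)-x_i(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)\big].
\end{equation}
Throughout, the initial states are deterministic and not all equal. We make four assumptions.

\textbf{(A1)} $\{A(k),k\ge-1\}$ is a homogeneous irreducible Markov chain on a finite set $\cS$ of digraphs, with deterministic $A(-1)$, transition matrix $Q$ and stationary distribution $\pi$. For each $A\in\cS$, the conditional digraph $\sum_{A'}Q(A,A')A'$ is nonnegative and balanced. The mean graph $\bar A=\sum_A\pi_AA$ is strongly connected.

\textbf{(A2)} The $\xi_{ji}(k)$, $i\ne j$, $k\ge0$, are independent standard Gaussian variables, independent of the graph flow.

\textbf{(A3)} Each $f_{ji}$ is Lipschitz, $\inf f_{ji}>0$, and $\sigma_{ji}|x|\le f_{ji}(x)\le\sigma_{ji}|x|+b$ for constants $\sigma_{ji}$ and $b$. Either all $\sigma_{ji}>0$ (the \emph{mixed case}) or all $\sigma_{ji}=0$ (the \emph{bounded case}).

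\textbf{(A4)} $c(k)=c_0(k+1)^{-\gamma}$ with $c_0>0$. In the mixed case $1/2<\gamma\le1$, and in the bounded case $1/2<\gamma<1$.

\begin{remark}
Assumption \textbf{(A1)} includes i.i.d. flows. The graphs in $\cS$ may be disconnected or unbalanced and may have negative weights. Examples for \textbf{(A3)} are $\sigma|x|+b$, $\sqrt{\sigma^2x^2+b^2}$ and the constant $b$, with $b>0$.
\end{remark}

Let $X(k)$ be the state vector, $\bar x(k)$ the average of its entries, and $\delta(k)=PX(k)$. Let $\cF(k)$ be generated by the graphs and noises up to time $k$, and put $t_k=\sum_{l<k}c(l)$. Then
\begin{equation}\label{rec}
\delta(k+1)=\delta(k)+c(k)\big[-PL_{A(k)}\delta(k)+B_{A(k)}(\delta(k))\xi(k)\big],
\end{equation}
where $B_A(x)u=P\sum_{i\ne j}a_{ij}f_{ji}(x_j-x_i)u_{ji}e_i$ for $u\in\mathbb R^{N(N-1)}$.

The mean graph is nonnegative and balanced. We regard $\bar L=L_{\bar A}$ as an operator on $H$ and denote the smallest real part of its eigenvalues by $\lambda$. By (\ref{quad}), $\lambda>0$. By Lyapunov's theorem, for each $\lambda'<\lambda$ there is an inner product on $H$ with
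\begin{equation}\label{lyap}
\langle x,\bar Lx\rangle_*\ge\lambda'\|x\|_*^2 .
\end{equation}
Our aim is an asymptotic equivalent of $-\log\PP(\|\delta(k)\|>\eps)$ for fixed $\eps>0$.

\section{Main Results}

We first define the cost of a late fluctuation. For $g,\nu\in\mathbb R^{\cS}$ let
\[
\Psi(g)=\log\spr\big(Q\diag(e^{g_A})\big),\qquad I(\nu)=\sup_g\{\langle g,\nu\rangle-\Psi(g)\}.
\]
The function $\Psi$ is smooth and convex, with $\Psi(0)=0$ and $\nabla\Psi(0)=\pi$. The function $I$ is the rate function of the empirical frequencies of the chain \cite[Sec.~3.1]{DZ}. It is infinite off the probability simplex and vanishes only at $\pi$. For i.i.d. flows it is the relative entropy with respect to $\pi$. For $\omega=(\nu_A,\mu_A)_{A\in\cS}$ with $\mu_A\in\mathbb R^{N(N-1)}$, put
\[
M(x)\omega=\sum_A\big[-\nu_APL_Ax+B_A(x)\mu_A\big],\qquad
\cI(\omega)=I(\nu)+\sum_A\frac{\|\mu_A\|^2}{2\nu_A},
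\]
with $0/0=0$. The map $M$ is Lipschitz, and $\cI$ is the convex conjugate of
\[
\Lambda(g,\beta)=\Psi\big((g_A+\|\beta_A\|^2/2)_{A\in\cS}\big).
\]
An integrable control $\omega(\cdot)$ on $[0,T]$ generates trajectories by $\dot\varphi=M(\varphi)\omega$, and its \emph{cost} is $\int_0^T\cI(\omega(t))\,dt$. Define
\begin{equation}\label{K}
K(\eps)=\inf\Big\{\int_0^T\cI(\omega(t))\,dt:\ T>0,\ \varphi(0)=0,\ \|\varphi(T)\|\ge\eps\Big\}.
\end{equation}
By Lemma \ref{lemK}, $K$ is finite, positive and continuous on $(0,\infty)$.

Next we define the cost of an early excursion in the mixed case. Consider the deterministic system on $H$
\begin{equation}\label{ctrl}
z(l+1)=F_{A_l,u(l)}(z(l)),\qquad F_{A,u}(z)=z+P\sum_{i\ne j}a_{ij}\sigma_{ji}|z_j-z_i|u_{ji}e_i .
\end{equation}
Here the inputs $u(l)$ are free, and the graphs are free subject to $Q(A_l,A_{l+1})>0$. For $\vartheta>0$ let
\[
G_n(\vartheta)=\sup\Big\{\log\|z(n)\|-\frac1{2\vartheta}\sum_{l<n}\|u(l)\|^2:\ \|z(0)\|=1\Big\}.
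\]
This quantity is nonnegative and nondecreasing in $\vartheta$. It is subadditive in $n$, because $F_{A,u}$ is positively homogeneous. Hence $G=\lim_nG_n/n=\inf_nG_n/n$ exists. Define
\begin{equation}\label{Theta}
J=\int_0^\infty G(r^{-2\gamma})\,dr,\qquad
\Theta=\frac1{(1+2\gamma)c_0^2}\Big(\frac{2\gamma}{(1+2\gamma)J}\Big)^{2\gamma}.
\end{equation}
By Lemma \ref{steer}, $0<J<\infty$. In the bounded case we set $\Theta=\infty$.

\begin{theorem}\label{main}
Suppose that \textbf{(A1)}--\textbf{(A4)} hold. Then, for every $\eps>0$,
\begin{equation}\label{rate}
-\log\PP(\|\delta(k)\|>\eps)\sim\min\Big\{\frac{K(\eps)}{c(k)},\ \Theta(\lambda t_k)^{1+2\gamma}\Big\},\qquad k\to\infty .
\end{equation}
\end{theorem}

\noindent\textbf{Proof:} The proof has six steps. Steps 2--4 concern the mixed case only. The letter $\eta$ denotes a small positive number.

\medskip\noindent\textbf{Step 1}: Moment estimates.

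By \textbf{(A1)} and (\ref{quad}), $\|E[\delta(k+1)|\cF(k-1)]\|^2\le(1+Cc^2(k))\|\delta(k)\|^2$. The difference between $\delta(k+1)$ and this conditional mean has norm at most $Cc(k)(1+\|\delta(k)\|)(1+\|\xi(k)\|)$. Lemma \ref{smooth} gives a constant $C_0$ such that, for all $p\ge2$,
\begin{equation}\label{growth}
1+|\delta(k+1)|_p^2\le(1+C_0pc^2(k))(1+|\delta(k)|_p^2).
\end{equation}
In particular, $\sup_k|\delta(k)|_p<\infty$ for each $p$.

To see the contraction we use the Poisson equation, as in \cite{BMP}. Let $h$ be a function on $\cS$, with values in the operators on $H$, such that $h(A)-(Qh)(A)=PL_A-\bar L$. Put $y(k)=[I_N-c(k)(Qh)(A(k-1))]\delta(k)$. Note that $c(k)-c(k+1)=O(c^2(k))$ and $E[h(A(k))|\cF(k-1)]=(Qh)(A(k-1))$. So, for large $k$, (\ref{rec}) gives
\begin{equation}\label{poisson}
y(k+1)=(I_N-c(k)\bar L)y(k)+O(c^2(k)\|y(k)\|)+\Delta(k).
\end{equation}
The $O$-term is $\cF(k-1)$-measurable, and $\Delta(k)$ is a martingale difference with norm at most $Cc(k)(1+\|y(k)\|)(1+\|\xi(k)\|)$. In the norm (\ref{lyap}) with $\lambda'=\lambda-\eta/2$, Lemma \ref{smooth} yields
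\[
|y(k+1)|_p^2\le\big(1-(2\lambda-\eta)c(k)+Cpc^2(k)\big)|y(k)|_p^2+Cpc^2(k).
\]
The same inequality holds conditionally on $\cF(n-1)$ for $n\le k$. Iterating it, we find $\eta_0>0$ such that, for large $n$, $k\ge n$ and $2\le p\le\eta_0/c(n)$,
\begin{equation}\label{contr}
\big(E[\|\delta(k)\|^p|\cF(n-1)]\big)^{1/p}\le Ce^{-(\lambda-\eta)(t_k-t_n)}\|\delta(n)\|+C\sqrt{pc(n)} .
\end{equation}
With $p=2$ this shows that $\delta(k)\to0$ in mean square.

\medskip\noindent\textbf{Step 2}: An upper bound for excursions.

Put $s=(pc_0^2)^{1/(2\gamma)}$, so that $pc^2(k)=(s/(k+1))^{2\gamma}$. We claim that
\begin{equation}\label{mom}
\sup_k\log|\delta(k)|_p\le(J+o(1))s,\qquad p\to\infty .
\end{equation}
Fix $\eta$ and an integer $n$. For $\eta s\le k\le s/\eta$, run (\ref{ctrl}) from $z(0)=\delta(k)$ with $A_l=A(k+l)$ and $u(l)=c(k+l)\xi(k+l)$. By \textbf{(A3)},
\[
\delta(k+l+1)=F_{A_l,u(l)}(\delta(k+l))+O\big(c(k)\|\delta(k+l)\|+\|u(l)\|\big).
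\]
Since $F_{A,u}$ has Lipschitz constant at most $1+C\|u\|$,
\[
\|\delta(k+n)-z(n)\|\le C(1+c(k)\|\delta(k)\|)\prod_{l<n}(1+\|u(l)\|).
\]
The product is independent of $\cF(k-1)$, and its $L^p$ norm is at most $(1+C\sqrt p\,c(k))^n\le C$. With $\vartheta_k=(1+\eta)pc^2(k)$, the definition of $G_n$ gives
\[
\|z(n)\|^p\le\|\delta(k)\|^pe^{pG_n(\vartheta_k)}\exp\Big(\sum_{l<n}\frac{\|\xi(k+l)\|^2}{2(1+\eta)}\Big).
\]
The last factor is independent of $\cF(k-1)$, and its mean is a finite constant. Therefore, uniformly in these $k$,
\[
|\delta(k+n)|_p\le e^{G_n(\vartheta_k)+o(1)}|\delta(k)|_p+C .
\]
Apply this on consecutive blocks of length $n$ in $[\eta s,s/\eta]$, and apply (\ref{growth}) at all other times and on incomplete blocks. Since $G_n\ge0$, the additive constants contribute $O(\log s)$ to the logarithm. Passing from Riemann sums of monotone functions to integrals, we get
\begin{align*}
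\limsup_{p\to\infty}\frac1s\sup_k\log|\delta(k)|_p
&\le\int_\eta^{1/\eta}\frac{G_n((1+\eta)r^{-2\gamma})}{n}\,dr\\
&\quad+\int_{(0,\eta)\cup(1/\eta,\infty)}\log(1+C_0r^{-2\gamma})\,dr .
\end{align*}
As $n\to\infty$, the first integral has a limit not exceeding $(1+\eta)^{1/(2\gamma)}J$, by dominated convergence and $G_n/n\le G_1$. Letting $\eta\to0$ proves (\ref{mom}).

Markov's inequality with $s=2\gamma w/((1+2\gamma)J)$ now gives
\begin{equation}\label{excup}
\sup_k\PP(\|\delta(k)\|>e^w)\le e^{-p(w-(J+o(1))s)}=e^{-(\Theta+o(1))w^{1+2\gamma}},\qquad w\to\infty .
\end{equation}

\medskip\noindent\textbf{Step 3}: A matching lower bound for excursions.

Fix a unit vector $v\in H$, a graph $A^*\in\cS$ and $\eta>0$. We claim that for all large $w$ there are an integer $m\in[w/C,Cw]$ and a number $R\ge e^w$ with
\begin{equation}\label{exclow}
\PP\big(\|\delta(m)-Rv\|\le1,\ A(m)=A^*\big)\ge e^{-(\Theta+\eta)w^{1+2\gamma}} .
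\end{equation}

Call a path of (\ref{ctrl}) of length $\ell$ a \emph{cycle} if $A_0=A_\ell=A^*$, $z(0)=v$ and $z(\ell)=e^{\ell g}v$ for some $g$. Write $\frac12\sum_{l<\ell}\|u(l)\|^2=\ell q$ for its energy. Take a nearly optimal path for $G_n(\vartheta)$ with $n$ large, and connect both of its ends to the ray of $v$ by Lemma \ref{steer}. This gives cycles with $g-q/\vartheta$ arbitrarily close to $G(\vartheta)$.

Let $0<\zeta<J$. Choose a partition $0=r_0<\dots<r_d$, and assign to $(r_{i-1},r_i]$ such a cycle for $\vartheta=r_i^{-2\gamma}$, of length $\ell_i$. This defines step functions $g(r)$ and $q(r)$ on $(0,r_d]$. For a long and fine partition and good enough cycles,
\[
\Gamma=\int_0^{r_d}g(r)\,dr\quad\text{and}\quad D=\int_0^{r_d}r^{2\gamma}q(r)\,dr
\]
satisfy $\Gamma-D\ge J-\zeta$. Hence $\Gamma>0$ and
\begin{equation}\label{ratio}
\frac{D}{c_0^2\Gamma^{1+2\gamma}}\le\max_{x>0}\frac{x-(J-\zeta)}{c_0^2x^{1+2\gamma}}=\Theta\Big(\frac J{J-\zeta}\Big)^{2\gamma}.
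\end{equation}

Put $s=(1+\zeta)w/\Gamma$ and build a reference path as follows. Start from $z(0)=\delta(0)$ and a possible value of $A(0)$. Steer to $\|\delta(0)\|v$ and $A^*$. Then, for $i=1,\dots,d$, repeat the $i$th cycle $\lfloor s(r_i-r_{i-1})/\ell_i\rfloor$ times. The inputs are bounded independently of $w$. The path ends at time $m=sr_d+O(1)$ in $z(m)=Rv$, where $\log R=s\Gamma+O(1)\ge w$. Moreover,
\begin{equation}\label{energy}
\sum_{l<m}\frac{\|u(l)\|^2}{2c^2(l)}=(D+o(1))\frac{s^{1+2\gamma}}{c_0^2}.
\end{equation}

We force the algorithm to follow this path. With $x=x_j(l)-x_i(l)$, define the $\cF(l-1)$-measurable variables
\[
\xi^\circ_{ji}(l)=\frac{\sigma_{ji}|x|u_{ji}(l)/c(l)-x}{f_{ji}(x)},\qquad\text{so that}\qquad
|\xi^\circ_{ji}(l)|\le\frac{|u_{ji}(l)|}{c(l)}+\frac1{\sigma_{ji}} .
\]
Require $A(l)=A_l$ for $l\le m$, and $|\xi_{ji}(l)-\xi_{ji}^\circ(l)|\le\tau$ for all $i\ne j$ and $l<m$. On this event, (\ref{alg}) gives
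\[
\delta(l+1)=F_{A_l,u(l)}(\delta(l))+O\big(\tau(1+\|\delta(l)\|)\big).
\]
Errors grow at most geometrically, so $\tau=e^{-Cm}$ ensures $\|\delta(m)-Rv\|\le1$. Each graph requirement has conditional probability at least $1/C$. Each noise requirement has conditional probability at least $C^{-1}\tau\exp(-\frac12(|u_{ji}(l)|/c(l)+C)^2)$. Minus the logarithm of the probability of the event is therefore at most (\ref{energy}) plus $O(m^{1+\gamma}+m^2)$. Since $\gamma>1/2$, this error is $o(w^{1+2\gamma})$. By (\ref{ratio}), a small $\zeta$ gives (\ref{exclow}).

\medskip\noindent\textbf{Step 4}: The excursion survives until time $k$.

Let $\Phi(k,m)$ be the transition operator of (\ref{rec}) on $H$ with the noises set to zero. Split $[m,\infty)$ into consecutive blocks, each being the shortest one whose gains sum to at least $1$. Without noises, (\ref{poisson}) holds with $\|\Delta(k)\|\le Cc(k)\|y(k)\|$, and $\|y\|$ changes by a bounded factor within a block. By the orthogonality of martingale differences, the transition operator $\Phi'$ of a block satisfies
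\[
E\big[\|\Phi'-e^{-\bar L}\|^2\,\big|\,\cF(m-1)\big]\le C\sum_{l\in\text{block}}c^2(l).
\]
Now use Chebyshev's inequality and $\sum c^2(l)<\infty$. For large $m$, with conditional probability at least $1/2$, all these operators lie in any prescribed neighbourhood of $e^{-\bar L}$.

Write $H=H'\oplus H''$, where $H'$ and $H''$ are the invariant subspaces of $\bar L$ for the eigenvalues with real part equal to $\lambda$ and greater than $\lambda$. For small $\eta$ there are norms on them with $|e^{-\bar L}x'|\ge e^{-\lambda-\eta/2}|x'|$ and $|e^{-\bar L}x''|\le e^{-\lambda-2\eta}|x''|$. An operator close enough to $e^{-\bar L}$ preserves the cone $\{|x''|\le|x'|\}$, and on this cone it multiplies $|x'|$ by at least $e^{-\lambda-\eta}$. The operator of an incomplete block has a bounded inverse.

Apply (\ref{exclow}) with $v\in H'$ and $w=(\lambda+2\eta)t_k$, and note that $m=o(k)$. With probability at least $\frac12e^{-(\Theta+\eta)w^{1+2\gamma}}$,
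\[
\|\Phi(k,m)\delta(m)\|\ge C^{-1}e^{-(\lambda+\eta)t_k}R\ge\eps+1 .
\]
The vector $\Phi(k,m)\delta(m)$ is the conditional mean of $\delta(k)$ given $\cF(m-1)$ and the whole graph flow. By the inequalities of Jensen and H\"older, for every fixed $p\ge2$,
\begin{equation}\label{JH}
\tfrac12e^{-(\Theta+\eta)w^{1+2\gamma}}\le E(\|\delta(k)\|-\eps)^+\le|\delta(k)|_p\,\PP(\|\delta(k)\|>\eps)^{1-1/p}.
\end{equation}
The moments are bounded by Step 1, and $p$ and $\eta$ are arbitrary. Thus
\begin{equation}\label{low1}
-\log\PP(\|\delta(k)\|>\eps)\le(1+o(1))\Theta(\lambda t_k)^{1+2\gamma}.
\end{equation}

\medskip\noindent\textbf{Step 5}: Late fluctuations for $\gamma<1$.

We prove that
\begin{equation}\label{low2}
\liminf_{k\to\infty}c(k)\log\PP(\|\delta(k)\|>\eps)\ge-K(\eps).
\end{equation}
We also prove that, for all $R,\eta'>0$, there are times $n=n(k)\le k$ with $t_k-t_n$ bounded and
\begin{equation}\label{up2}
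\limsup_{k\to\infty}c(k)\log\PP(\|\delta(k)\|>\eps,\ \|\delta(n)\|\le R)\le-K(\eps)+\eta' .
\end{equation}

Let $Z(l)=(1_{\{A(l)=A\}},1_{\{A(l)=A\}}\xi(l))_{A\in\cS}$. Then $\delta(l+1)=\delta(l)+c(l)M(\delta(l))Z(l)$. Fix $T>0$ and an integer $d$. Put $\ell=\lfloor T/(dc(k))\rfloor$ and $n=k-d\ell$, and divide $[n,k)$ into $d$ blocks of length $\ell$. Since $\ell=o(k)$, we have $c(l)/c(k)\to1$ uniformly on $[n,k)$. Let $S_r$ and $V_r$ be the sums of $c(k)Z(l)$ and $c(k)\|Z(l)\|$ over the $r$th block.

Integrating out the noises and using the positive Perron eigenvector on each block, we obtain
\[
c(k)\log E\Big[\exp\Big(\sum_r\frac{\langle\alpha_r,S_r\rangle}{c(k)}\Big)\Big|\cF(n-1)\Big]\to\frac Td\sum_r\Lambda(\alpha_r).
\]
The conditional law of $S=(S_1,\dots,S_d)$ depends only on $A(n-1)$, which takes finitely many values. So Lemma \ref{GE} applies uniformly in the past, with rate function $\frac Td\sum_r\cI(dS_r/T)$. This is the cost of the step control equal to $dS_r/T$ on the $r$th of $d$ equal subintervals of $[0,T]$. Denote its trajectory from $x$ by $\varphi_{x,S}$.

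We have $\|Z(l)\|\le1+\|\xi(l)\|$, and the right side has all exponential moments. By Chernoff's bound there is $R_1$, depending on $T$ and $\eps$ but not on $d$, with the following property. For any $\zeta>0$ and all large $d$, the event
\[
\Omega_k=\Big\{\sum_rV_r\le R_1,\ \max_rV_r\le\zeta\Big\}
\]
fails with conditional probability at most $e^{-(K(\eps)+1)/c(k)}$ for large $k$.

Suppose that $\Omega_k$ occurs and that $\|x\|,\|\delta(n)\|\le R$. Then $\delta$ and $\varphi_{x,S}$ remain in a ball determined by $R$ and $R_1$. Over the $r$th block, each of them moves from its current position $x'$ by $M(x')S_r+O(V_r^2)+o(1)V_r$. The discrete Gronwall inequality gives
\begin{equation}\label{gron}
\|\delta(k)-\varphi_{x,S}(T)\|\le C(R,R_1)\big(\|\delta(n)-x\|+\zeta+o(1)\big).
\end{equation}
Below we always take $\zeta$ with $C(R,R_1)\zeta<\eta$.

For (\ref{low2}), choose $T$ and a control of cost at most $K(\eps+3\eta)+\eta<K(\eps)+1$ that takes $0$ to norm at least $\eps+3\eta$. Replace it by its averages over the $d$ subintervals. This does not increase the cost, and the averages converge to the control in $L^1$ as $d\to\infty$. For large $d$, the open set $\{S:\|\varphi_{0,S}(T)\|>\eps+2\eta\}$ therefore contains a point of cost at most $K(\eps+3\eta)+\eta$. Since $\delta(n)\to0$ in probability, Lemma \ref{GE}, (\ref{gron}) and the continuity of $K$ give (\ref{low2}).

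For (\ref{up2}), use Lemma \ref{lemK}(ii) to choose $T$ so large that any trajectory on $[0,T]$ which starts in $\{\|x\|\le R\}$ and avoids $\{\|x\|\le\eta\}$ costs at least $K(\eps)$. If $\Omega_k$ and the event in (\ref{up2}) both occur, then $S$ belongs to the closed set
\[
\Big\{S:\max_{\|x\|\le R}\|\varphi_{x,S}(T)\|\ge\eps-\eta\Big\}.
\]
A trajectory that visits $\{\|x\|\le\eta\}$ can be reached from $0$ at cost at most $C_1\eta$, with $C_1$ independent of $\eta$, by Lemma \ref{lemK}(i). So the cost on this closed set is at least $K(\eps-\eta)-C_1\eta$. Lemma \ref{GE} with small $\eta$ gives (\ref{up2}).

\medskip\noindent\textbf{Step 6}: Completion of the proof.

The required lower bound on the probability follows from (\ref{low1}) and (\ref{low2}). For $\gamma=1$ only (\ref{low1}) is needed, because the second term of (\ref{rate}) is then the smaller one.

For the upper bound, let $n_0$ be the first time with $t_{n_0}\ge\eta t_k$, and let
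\[
\mathcal E=\{\|\delta(n_0)\|\le e^w\},\qquad w=(1-\eta)(\lambda-2\eta)t_k .
\]
In the mixed case, (\ref{excup}) gives $\PP(\mathcal E^c)\le e^{-(\Theta+o(1))w^{1+2\gamma}}$. In the bounded case, with $\rho=\max_A\|L_A\|$,
\[
\|\delta(n_0)\|\le Ce^{\rho\eta t_k}\Big(1+\sum_{l<k}\|\xi(l)\|\Big).
\]
There $t_k$ grows like a power of $k$. For small $\eta$ and large $k$, the event $\mathcal E^c$ then forces $\|\xi(l)\|>k$ for some $l<k$, so $\PP(\mathcal E^c)\le e^{-k}$.

Let $n\le k$ with $t_k-t_n$ bounded, and let $2\le p\le\eta_0/c(n_0)$. On $\mathcal E$, (\ref{contr}) gives
\begin{equation}\label{after}
\big(E[\|\delta(n)\|^p|\cF(n_0-1)]\big)^{1/p}\le o(1)+C\sqrt{pc(n_0)},
\end{equation}
where $C$ does not depend on the bound for $t_k-t_n$.

If $\gamma=1$, take $n=k$ and let $p$ be a small multiple of $1/c(n_0)$. Then $\PP(\|\delta(k)\|>\eps,\ \mathcal E)\le e^{-p}$. This is negligible, since $p$ is of order $k^\eta$ while $t_k^3$ is of order $\log^3k$.

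If $\gamma<1$, take $p=\eta_0/c(n_0)$, which is at least $1/(Cc(k))$. For a large fixed $R$, (\ref{after}) gives
\[
\PP(\|\delta(n)\|>R,\ \mathcal E)\le(C/R)^p\le e^{-K(\eps)/c(k)} .
\]
With this $R$ and the times $n$ of (\ref{up2}), we obtain
\[
\PP(\|\delta(k)\|>\eps)\le\PP(\mathcal E^c)+e^{-(K(\eps)-\eta'+o(1))/c(k)} .
\]
In all cases, letting $\eta$ and $\eta'$ tend to zero proves (\ref{rate}). \qed

\begin{remark}
In the mixed case with $\gamma<1$, the two terms of (\ref{rate}) have orders $k^\gamma$ and $k^{(1-\gamma)(1+2\gamma)}$, which coincide at $\gamma=1/\sqrt2$. Above this value the rate does not depend on $\eps$, on the initial states or on the additive part of the noise intensities. The probabilities of the graphs enter only through $\lambda$, because $J$ depends only on the $\sigma_{ji}$, on $\gamma$ and on which graph sequences are possible.
\end{remark}

\begin{remark}
The restriction $\gamma<1$ cannot be dropped in the bounded case. Take $\gamma=1$, constant intensities, and an i.i.d. flow in which the empty graph has positive probability. With probability at least $e^{-Cm}$, we have $\|\delta(1)\|\ge\sqrt m$ and the graphs at times $1,\dots,m-1$ are empty. Given this past and the flow, $\delta(k)$ is Gaussian with a mean of norm at least $\sqrt m(m/k)^C$. Taking $m=\lceil k^\alpha\rceil$ with $\alpha<1$ close to $1$ gives $-\log\PP(\|\delta(k)\|>\eps)=O(k^\alpha)=o(1/c(k))$.
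\end{remark}

We turn to the consensus value. As in \cite{LW}, conditional balance makes $\bar x(k)$ a martingale. Its increments are bounded by $Cc(k)(1+\|\delta(k)\|)(1+\|\xi(k)\|)$. By Step 1 and Lemma \ref{smooth}, it converges almost surely and in every $L^p$ to a variable $x^*$ with mean $\bar x(0)$. Put
\[
q_k=\sum_{l\ge k}c^2(l),\qquad\psi(A)=\frac1N\sum_{i\ne j}a_{ij}^2f_{ji}^2(0),\qquad\bar\psi=\sum_A\pi_A\psi(A).
\]

\begin{theorem}\label{limit}
Suppose that \textbf{(A1)}--\textbf{(A4)} hold.

(i) For every $\eps>0$,
\[
-\log\PP(\|X(k)-x^*\one\|>\eps)\sim\min\Big\{\frac{\eps^2}{2\bar\psi q_k},\ \Theta(\lambda t_k)^{1+2\gamma}\Big\},\qquad k\to\infty .
\]

(ii) In the mixed case,
\[
-\log\PP(|x^*-\bar x(0)|>y)\sim\Theta(\log y)^{1+2\gamma},\qquad y\to\infty .
\]
\end{theorem}

\noindent\textbf{Proof:} (i) We have $\|X(k)-x^*\one\|^2=\|\delta(k)\|^2+N(x^*-\bar x(k))^2$. Let $\mathcal D_k=\{\sup_{l\ge k}\|\delta(l)\|>\eta\}$. The right side of (\ref{rate}) is increasing and grows faster than $\log k$, so a union bound gives
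\begin{equation}\label{Dk}
\PP(\mathcal D_k)\le\exp\big(-(1+o(1))\min\{K(\eta)/c(k),\ \Theta(\lambda t_k)^{1+2\gamma}\}\big).
\end{equation}
Write $\sqrt N(x^*-\bar x(k))=U_k+U_k'$, where
\[
U_k=N^{-1/2}\sum_{l\ge k}c(l)\sum_{i\ne j}a_{ij}(l)f_{ji}(0)\xi_{ji}(l).
\]
The remainder $U_k'$ is a sum of martingale differences bounded by $Cc(l)\|\delta(l)\|(1+\|\xi(l)\|)$. Multiplying them by $1_{\{\|\delta(l)\|\le\eta\}}$ does not change $U'_k$ off $\mathcal D_k$. By Lemma \ref{smooth}, the modified sum has $L^p$ norm at most $C\eta\sqrt{pq_k}$. Optimizing Markov's inequality over $p$ gives, for large $k$ and with $C$ independent of $\eta$,
\begin{equation}\label{rem}
\PP(|U_k'|>\sqrt\eta,\ \mathcal D_k^c)\le e^{-1/(C\eta q_k)} .
\end{equation}

Given the flow, $U_k$ is centred Gaussian with variance $\sum_{l\ge k}c^2(l)\psi(A(l))\le Cq_k$. If $\gamma=1$, then $q_k$ is of order $1/k$. The tail of $U_k$ and (\ref{rem}) are then negligible, and the claim follows from (\ref{Dk}) and Theorem \ref{main}.

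Let $\gamma<1$. By the Poisson equation for $\psi$, the conditional variance equals $\bar\psi q_k+O(c^2(k))$ plus a martingale with increments $O(c^2(l))$. By Azuma's inequality, its relative deviation from $\bar\psi q_k$ exceeds any fixed number with probability at most $e^{-k/C}$ for large $k$. Since $1/q_k=o(k)$, for each fixed $x>0$,
\[
-\log\PP(|U_k|>x)\sim x^2/(2\bar\psi q_k).
\]
Also $1/q_k=o(1/c(k))$. The upper bound on the probability in (i) follows by taking $x=\eps-\eta-\sqrt\eta$, adding (\ref{Dk}) and (\ref{rem}), and letting $\eta\to0$.

For the lower bound, the ratio of the first term of the minimum to the second has a limit in $[0,\infty]$. If this limit is at least $1$, use (\ref{low1}). Otherwise, for small $\eta$, both (\ref{Dk}) and (\ref{rem}) are negligible compared with $\PP(|U_k|>\eps+\sqrt\eta)$, which gives the bound.

(ii) Lemma \ref{smooth} gives $|x^*-\bar x(0)|_p\le C\sqrt p\,(1+\sup_k|\delta(k)|_p)$. So (\ref{mom}) and (\ref{excup}) hold for $x^*-\bar x(0)$, which proves the upper bound.

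For the lower bound, choose $A^*\in\cS$ with some $a^*_{ij}\ne0$. Apply (\ref{exclow}) with $v=(e_i-e_j)/\sqrt2$ and $w=(1+\eta)\log y$. On that event, $\bar x(m+1)$ is conditionally Gaussian with standard deviation at least $c(m)R/C\ge y+1$. It therefore differs from $\bar x(0)$ by more than $y+1$ with conditional probability at least $1/4$. By the martingale property,
\[
E(|x^*-\bar x(0)|-y)^+\ge E(|\bar x(m+1)-\bar x(0)|-y)^+\ge\tfrac14e^{-(\Theta+\eta)w^{1+2\gamma}}.
\]
H\"older's inequality completes the proof as in (\ref{JH}). \qed

\begin{remark}
In the mixed case, the two terms in Theorem \ref{limit}(i) exchange roles at $\gamma=(\sqrt{17}-1)/4$. By part (ii), $E\exp(|x^*|^\alpha)=\infty$ for every $\alpha>0$, although the noises are Gaussian and all moments of $x^*$ are finite.
\end{remark}

\section{Special Cases}

\subsection{Additive noises and the min-cut formula}

Suppose that $f_{ji}\equiv b_{ji}>0$ and that every graph in $\cS$ is nonnegative and balanced. Let $\Sigma_A$ be the diagonal matrix with entries $\sum_ja_{ij}^2b_{ji}^2$, so that $B_AB_A^T=P\Sigma_AP$. Put $\bar\Sigma=\sum_A\pi_A\Sigma_A$, and let $W$ be the positive definite solution on $H$ of $\bar LW+W\bar L^T=P\bar\Sigma P$.

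A unit vector $v\in H$ cuts the agents into its level sets, and $L_Av=0$ means that no link of $A$ crosses this cut. Define
\[
\varrho(v,\theta)=\spr\Big(Q\diag\big(1_{\{L_Av=0\}}e^{\theta^2v^T\Sigma_Av/2}\big)\Big)
\]
and the \emph{noise-weighted min-cut}
\begin{equation}\label{kappa}
\kappa=\inf\{\theta\ge0:\ \varrho(v,\theta)\ge1\text{ for some unit }v\in H\},
\end{equation}
with $\inf\emptyset=\infty$. For an i.i.d. flow with generic graph $A$,
\[
\varrho(v,\theta)=E\big[1_{\{L_Av=0\}}e^{\theta^2v^T\Sigma_Av/2}\big].
\]

\begin{theorem}\label{cut}
Suppose that \textbf{(A1)}--\textbf{(A4)} hold, that the noise intensities are constant, and that all graphs in $\cS$ are nonnegative and balanced. Then $c(k)\log\PP(\|\delta(k)\|>\eps)\to-K(\eps)$, where
\[
K(\eps)\le\min\Big\{\frac{\eps^2}{2\|W\|},\ \kappa\eps\Big\},\qquad
\lim_{\eps\to0}\frac{K(\eps)}{\eps^2}=\frac1{2\|W\|},\qquad
\lim_{\eps\to\infty}\frac{K(\eps)}{\eps}=\kappa .
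\]
\end{theorem}

\noindent\textbf{Proof:} The convergence is Theorem \ref{main}. For $x,p\in H$ put
\[
\cH(x,p)=\Lambda(M(x)^Tp)=\Psi\big((-p^TL_Ax+\tfrac12p^T\Sigma_Ap)_{A\in\cS}\big).
\]
By Fenchel's inequality, every trajectory satisfies
\begin{equation}\label{fen}
p^T\dot\varphi\le\cI(\omega)+\cH(\varphi,p).
\end{equation}

Let $0<\theta<\kappa$. By (\ref{quad}), the continuous functions $v\mapsto\exp\cH(Rv,\theta v)$ on the unit sphere of $H$ decrease to $\varrho(v,\theta)<1$ as $R\to\infty$. By compactness there is $R$ such that $\cH(x,\theta x/\|x\|)\le0$ whenever $\|x\|\ge R$. For $\eps>R$, integrate (\ref{fen}) with $p=\theta\varphi/\|\varphi\|$ from the last time at which $\|\varphi\|=R$. This gives $K(\eps)\ge\theta(\eps-R)$.

Conversely, suppose that $\varrho(v,\theta)\ge1$. For $R>0$ let $g_A=-Rv^TL_Av+\theta^2v^T\Sigma_Av/2$. Then
\[
\max_\nu\{\langle g,\nu\rangle-I(\nu)\}=\Psi(g)\ge\log\varrho(v,\theta)\ge0 .
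\]
Let $\nu$ be a limit point of the maximizers as $R\to\infty$. Since $I$ is nonnegative and lower semicontinuous, $\nu$ is supported on $\{A:L_Av=0\}$ and $I(\nu)\le\theta^2s/2$, where $s=\sum_A\nu_Av^T\Sigma_Av$. As $v^T\bar Lv>0$, we have $\nu\ne\pi$. Hence $I(\nu)>0$, and so $\theta s>0$. Use the constant control with this $\nu$ and $\mu_A=\theta\nu_AB_A^Tv$. Since $v^TL_A=0$ on the support of $\nu$, we get $v^T\dot\varphi=\theta s$, at a cost of at most $\theta^2s$ per unit time. Thus $K(\eps)\le\theta\eps$. This proves both statements about $\kappa$.

With $\nu\equiv\pi$, problem (\ref{K}) is the minimum energy problem for a stable linear system with controllability Gramian $W$. Hence $K(\eps)\le\eps^2/(2\|W\|)$. For $0<\theta<1$, the equation for $W$ gives
\[
\cH(x,\theta W^{-1}x)=-\tfrac12\theta(1-\theta)(W^{-1}x)^T\bar\Sigma(W^{-1}x)+O(\|x\|^4),
\]
which is nonpositive for small $x$. Integrate (\ref{fen}) with $p=\theta W^{-1}\varphi$ up to the first time at which $\|\varphi\|=\eps$. This gives $K(\eps)\ge\theta\eps^2/(2\|W\|)$ for small $\eps$. \qed

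\begin{remark}
For i.i.d. flows, $\max_v\varrho(v,0)$ is the largest probability that a cut carries no link. Minus its logarithm is the noise-free rate of \cite{BXMS}. Formula (\ref{kappa}) weighs this probability against the noise that drives the separated groups apart. For such flows, $\kappa<\infty$ exactly when some graph in $\cS$ is disconnected and has at least one link. In that case the Gaussian prediction $\eps^2/(2\|W\|)$ overestimates the rate by a factor that is unbounded in $\eps$.
\end{remark}

\subsection{Gossip on the complete graph}

Let $N\ge3$. At each time one pair of agents, chosen uniformly and independently, communicates in both directions with unit weights, and $f_{ji}\equiv b$. We show that
\begin{equation}\label{gossip}
\kappa\sim\sqrt{2\log N}/b,\qquad N\to\infty .
\end{equation}
Put $s=\theta^2b^2$. Suppose that $v$ takes the value $v_{(r)}$ on a level set of size $n_r$, and let $\chi=\frac12\sum_rn_r(N-n_r)$ be the number of pairs across the cut. Then $\varrho(v,\theta)\ge1$ exactly when
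\[
\sum_r\binom{n_r}2\big(e^{sv_{(r)}^2}-1\big)\ge\chi .
\]
Since $v\perp\one$, the Cauchy--Schwarz inequality gives $n_r^2v_{(r)}^2\le n_r(N-n_r)/N$. Also $v_{(r)}^2\le1/2$ when $n_r\ge2$. So the left side is at most $se^{s/2}\chi/N$, and $se^{s/2}\ge N$ is necessary. For $v$ proportional to $P(e_1+e_2)$, the inequality $e^{s(N-2)/(2N)}\ge2N-3$ is sufficient. This proves (\ref{gossip}).

The noise-free minimum cut isolates one agent. For that cut, $\varrho=(1-2/N)e^{s/(N(N-1))}$, which reaches $1$ only at $\theta\sim\sqrt{2N}/b$. An isolated agent receives no noise, whereas an isolated pair drifts away under its own link noise.

\subsection{Two agents with the gain $c_0/(k+1)$}

Let $N=2$, $\gamma=1$ and $f_{ji}(x)=\sigma|x|+b$ with $\sigma,b>0$. Suppose that an undirected link of unit weight is present independently at each time with probability $q>0$. Then $\lambda=2q$. One step of (\ref{ctrl}) multiplies $\|z\|$ by at most $1+\sqrt2\sigma\|u\|$, and this bound is attained. Hence
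\[
G(\vartheta)=\max_{y\ge0}\Big\{\log(1+y)-\frac{y^2}{4\sigma^2\vartheta}\Big\}.
\]
For $\vartheta=r^{-2}$ the maximizer satisfies $y(1+y)=2\sigma^2/r^2$. Integrating by parts twice gives
\[
J=\sqrt2\sigma\int_0^\infty y^{-1/2}(1+y)^{-5/2}\,dy=\frac{4\sqrt2}3\sigma .
\]
Theorems \ref{main} and \ref{limit} become
\[
-\log\PP(\|\delta(k)\|>\eps)\sim\frac{c_0q^3}{3\sigma^2}\log^3k,\qquad
-\log\PP(|x^*-\bar x(0)|>y)\sim\frac{\log^3y}{24\sigma^2c_0^2}.
\]

\section{Conclusion}

We have obtained exact logarithmic rates of convergence in probability for distributed averaging with conditionally balanced finite Markovian graph flows, Gaussian link noises and power-law gains. Late fluctuations determine the rate of the consensus error for bounded intensities, and also in the mixed case when $\gamma<1/\sqrt2$. For additive noises and nonnegative balanced graphs, their cost at large thresholds is governed by a noise-weighted min-cut. In the mixed case with $\gamma>1/\sqrt2$, early excursions determine the rate. The constant of these excursions also gives the tail of the steady-state error throughout the mixed case.

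We have not determined exact constants for non-Gaussian noises, for non-Markovian flows, or for bounded intensities with $\gamma=1$. A cut formula for graphs that are balanced only conditionally also remains open.

\section*{Appendix}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The first lemma is a sub-Gaussian version of the uniform smoothness inequality used for random matrix products in \cite{HNTW,DMN}.

\begin{lemma}\label{smooth}
Let the norm come from an inner product. Let $x$ and $s\ge0$ be measurable with respect to a $\sigma$-algebra $\cF$. Suppose that $E[\Delta|\cF]=0$, $\|\Delta\|\le s\zeta$ and $E[e^{\zeta^2}|\cF]\le2$. Then, with an absolute constant $C$,
\[
|x+\Delta|_p^2\le|x|_p^2+Cp|s|_p^2,\qquad p\ge2 .
\]
\end{lemma}

\noindent\textbf{Proof:} First let $x$ be deterministic and $s=1$. We use the standard bounds $|\zeta|_p\le C\sqrt p$ and $Ee^{\langle a,\Delta\rangle}\le e^{C\|a\|^2}$ \cite[Prop.~2.5.2]{V}. If $\|x\|^2\le p$, the claim follows from the triangle inequality. If $\|x\|^2>p$, then $1+t\le e^t$ and the inequalities of Cauchy--Schwarz and Jensen give
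\[
\frac{E\|x+\Delta\|^p}{\|x\|^p}\le\Big(Ee^{2p\langle x,\Delta\rangle/\|x\|^2}\,Ee^{p\zeta^2/\|x\|^2}\Big)^{1/2}\le e^{Cp^2/\|x\|^2}.
\]
Hence $|x+\Delta|_p^2\le\|x\|^2e^{2Cp/\|x\|^2}\le\|x\|^2+C'p$. In general, conditioning and scaling give $E[\|x+\Delta\|^p|\cF]\le(\|x\|^2+Cps^2)^{p/2}$. Minkowski's inequality in $L^{p/2}$ finishes the proof. \qed

\begin{lemma}\label{steer}
In the mixed case there is a constant $C$ with the following property. For all unit vectors $z,z'\in H$ and all $A,A'\in\cS$, system (\ref{ctrl}) can be steered from $(z,A)$ to $(z',A')$ in at most $C$ steps with $\|u(l)\|\le C$. Moreover, $0<J<\infty$.
\end{lemma}

\noindent\textbf{Proof:} Work modulo $\one$, so that $P$ can be omitted. The entries of $z$ and $z'$ lie in $[-1,1]$. With zero input the state does not move, and any graph can be reached within $|\cS|$ steps. Hence, if $\bar a_{ij}>0$ and $|z_j-z_i|\ge N^{-3/2}$, we can change $z_i$ alone by any bounded amount, in bounded time and with a bounded input.

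Such a link exists initially, since $\max_iz_i-\min_iz_i\ge N^{-1/2}$ and $\bar A$ is strongly connected. Move that $z_i$ to $2$. As long as some agents have not been moved, one of them measures a moved agent. So we can move them in turn to $3,\dots,N+1$. Then move each agent $i$ in turn to $z_i'$; at its turn it differs from every other agent by at least $1$. Finally go to $A'$ with zero input.

For the last claim, $G(\vartheta)\le G_1(\vartheta)\le\max_y\{\log(1+Cy)-y^2/(2\vartheta)\}\le\log(1+C^2\vartheta)$. Since $2\gamma>1$, this gives $J<\infty$. If $a_{ij}\ne0$, an input of size $y$ and suitable sign on this link multiplies $Pe_i$ by $1+|a_{ij}|\sigma_{ji}y$. This can be repeated at least once every $|\cS|$ steps. Taking $y$ small shows that $G(\vartheta)>0$. \qed

\begin{lemma}\label{lemK}
(i) Any two points $x,x'$ of a bounded subset of $H$ can be joined by a trajectory of cost at most $C\|x-x'\|$.

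(ii) For each $r>0$ there is $C_r$ such that every trajectory with $\|\varphi\|\ge r$ on $[0,T]$ satisfies
\[
\frac{\lambda T}4+\log\frac{\|\varphi(T)\|_*}{\|\varphi(0)\|_*}\le C_r\int_0^T\cI(\omega(t))\,dt,
\]
where $\|\cdot\|_*$ is the norm (\ref{lyap}) with $\lambda'=\lambda/2$.

(iii) $K$ is finite, positive, nondecreasing and continuous on $(0,\infty)$.
\end{lemma}

\noindent\textbf{Proof:} (i) Every agent has an incoming link in some graph, and $\inf f_{ji}>0$. So $\sum_AB_A(x)B_A(x)^T\ge C^{-1}P$. With $\nu=\pi$ we can therefore follow the segment from $x$ to $x'$ at unit speed with bounded $\mu$.

(ii) Let $\bar\omega=(\pi,0)=\nabla\Lambda(0)$, so that $M(x)\bar\omega=-\bar Lx$. Testing the conjugate with vectors of length $\tau$ gives $\cI(\omega)\ge\tau\|\omega-\bar\omega\|-o(\tau)$ as $\tau\to0$, uniformly in $\omega$. For $\|x\|\ge r$ we have $\|M(x)\|\le C'_r\|x\|$. Taking $\tau$ small, we obtain
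\[
\frac d{dt}\log\|\varphi\|_*\le-\frac\lambda2+C''_r\|\omega-\bar\omega\|\le-\frac\lambda4+C_r\cI(\omega).
\]

(iii) Monotonicity is clear. Finiteness follows from (i). So does continuity, by stopping a trajectory when its norm first reaches $\eps$ and extending it radially. For positivity, take $r$ much smaller than $\eps$ and apply (ii) from the last time at which $\|\varphi\|=r$. \qed

\begin{lemma}[G\"artner--Ellis, {\cite[Thm.~2.3.6]{DZ}}]\label{GE}
Let $Y_k$ be random vectors in $\mathbb R^d$ and let $0<c_k\to0$. Suppose that $c_k\log Ee^{\langle\alpha,Y_k\rangle/c_k}$ converges for every $\alpha$ to a finite differentiable function with convex conjugate $I_0$. Then
\[
\limsup_k c_k\log\PP(Y_k\in F)\le-\inf_FI_0,\qquad\liminf_k c_k\log\PP(Y_k\in O)\ge-\inf_OI_0
\]
for all closed sets $F$ and open sets $O$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{HM} M. Huang and J. H. Manton, ``Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior,'' \emph{SIAM J. Control Optim.}, vol. 48, pp. 134--161, 2009.
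\bibitem{KM} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks: Link failures and channel noise,'' arXiv:0711.3915, 2007.
\bibitem{HDNM} M. Huang, S. Dey, G. N. Nair, and J. H. Manton, ``Stochastic consensus over noisy networks with Markovian and arbitrary switches,'' \emph{Automatica}, vol. 46, pp. 1571--1583, 2010.
\bibitem{RW} R. Rajagopal and M. J. Wainwright, ``Network-based consensus averaging with general noisy channels,'' arXiv:0805.0438, 2008.
\bibitem{CWCY} G. Chen, L. Y. Wang, C. Chen, and G. Yin, ``Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises,'' arXiv:1510.07021, 2015.
\bibitem{LWZ} T. Li, F. Wu, and J.-F. Zhang, ``Multi-agent consensus with relative-state-dependent measurement noises,'' arXiv:1306.5044, 2013.
\bibitem{BXMS} D. Bajovi\'c, J. Xavier, J. M. F. Moura, and B. Sinopoli, ``Consensus and products of random stochastic matrices: Exact rate for convergence in probability,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013; arXiv:1202.6389.
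\bibitem{LW} T. Li and J. Wang, ``Distributed averaging with random network graphs and noises,'' arXiv:1702.03478, 2017.
\bibitem{DK} P. Dupuis and H. J. Kushner, ``Stochastic approximation and large deviations: Upper bounds and w.p.1 convergence,'' \emph{SIAM J. Control Optim.}, vol. 27, 1989.
\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu, ``A weak convergence approach to large deviations for stochastic approximations,'' preprint, 2025.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{DMN} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai, ``Tight high probability bounds for linear stochastic approximation with fixed stepsize,'' arXiv:2106.01257, 2021.
\bibitem{CMZ} Z. Chen, S. T. Maguluri, and M. Zubeldia, ``Concentration of contractive stochastic approximation: Additive and multiplicative noise,'' arXiv:2303.15740, 2023.
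\bibitem{AMZ} S. Agrawal, S. T. Maguluri, and M. Zubeldia, ``Concentration of general stochastic approximation under heavy-tailed Markovian noise,'' arXiv:2605.20999, 2026.
\bibitem{ABJKS} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, S. Kar, and A. H. Sayed, ``Tight long-term tail decay of (clipped) SGD in non-convex optimization,'' arXiv:2602.05657, 2026.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{HNTW} D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, ``Matrix concentration for products,'' \emph{Found. Comput. Math.}, vol. 22, 2022.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}
\end{document}
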